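# Approximating the asymmetric multiple depots capacitated vehicle routing problem with and without restocking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study capacitated vehicle routing with unit demands and arbitrarily many depots, where the costs satisfy the triangle inequality but need not be symmetric. If a vehicle may restock at any depot any number of times, we give a 46-approximation algorithm for every capacity $Q$, by a reduction to the asymmetric multi-depot TSP. Suppose instead that each depot has unlimited vehicles, but each vehicle makes at most $L$ trips; $L=1$ is the classical problem without restocking. For every $\varepsilon>0$, every sufficiently large fixed $Q$ and every fixed $L$, this problem is NP-hard to approximate within $(1-\varepsilon)\ln Q$. For fixed $L$, the greedy algorithm matches this bound asymptotically. We also give a randomized $(3/2+1/e)$-approximation for restocking with symmetric costs, $Q=2$, one vehicle and any number of depots.

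## 1 Introduction

In the capacitated vehicle routing problem (CVRP), vehicles of capacity $Q$ deliver one unit to each customer, and the total distance is minimized. In the classical version with multiple depots, a vehicle loads once and returns to its own depot. Xu, Yang and Zhang [20] studied the *multiple depots capacitated vehicle routing with restocking problem* (MDCVRRP), in which a vehicle may reload at any depot before it finally returns home. For symmetric costs and $Q=2$, they solved it in polynomial time when only a constant number of depots lack a vehicle. They also proved it NP-hard without that restriction.

We ask how restocking changes the problem when the capacity and the number of depots are unrestricted. For symmetric costs, tour partitioning [10] gives a constant approximation ratio with or without restocking. See Li and Simchi-Levi [13] for the classical version, for which the ratio is now $10/3$ [21]. The difference appears for asymmetric costs.

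Svensson, Tarnawski and Végh [15] gave the first constant ratio for the asymmetric traveling salesman problem (TSP), and the ratio is now below 15 [18]. This yields a constant ratio for asymmetric CVRP with one depot [16, Chapter 17]. With many depots and no capacities, Friggstad [9] obtained $O(\log n)$, and Christalla and Traub [5] recently obtained a constant. A closely related restocking model has been studied by integer programming [3]. We know of no earlier constant ratio, and no earlier superconstant hardness result, for the asymmetric problems considered here, which have both capacities and many depots.

**Our Contribution** We prove the following for unit demands and asymmetric metrics.

1. With unlimited restocking, an $\alpha$-approximation for the asymmetric multi-depot TSP gives a $(3\alpha+1)$-approximation. By [5], the ratio is below 46 (Theorem 4.2). The capacity, the depots and the locations of the vehicles are all part of the input. For arbitrary unsplittable demands, the ratio is below 77 (Theorem 4.3).
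2. Suppose every depot has unlimited vehicles, each making at most $L$ trips. For all sufficiently large fixed $Q$ and all fixed $L$, approximation within $(1-\varepsilon)\ln Q$ is NP-hard, while the ratio $1+\ln(LQ)$ is achievable (Theorem 5.4).

In particular, unless P = NP, the approximation threshold of the classical asymmetric problem with fixed capacity $Q$ is $(1\pm o(1))\ln Q$. No fixed number of restocks removes this hardness, but unlimited restocking does.

We also return to the case that [20] proves NP-hard: symmetric costs, $Q=2$ and one vehicle. There we obtain the expected ratio $3/2+1/e<1.87$ (Theorem 6.2). We do not improve the running time of the exact algorithm of [20].

**Organization** Section 2 defines the problems and states the results we use. Section 3 shows how to join pieces of a tour through depots, and Section 4 turns this into an algorithm. Section 5 proves the hardness result. Section 6 treats symmetric costs with capacity two.

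## 2 Preliminaries

Let $G=(D,U,E)$ be a complete directed graph whose vertices are the *depots* $D$ and the *customers* $U$. The depots in a nonempty set $S\subseteq D$ have vehicles. The cost $c$ is an *asymmetric metric*: $c\ge0$, $c(v,v)=0$, and $c(u,w)\le c(u,v)+c(v,w)$. The cost of a walk, or of a family of walks, is the sum of its arc costs. To *shortcut* a walk is to delete some of its vertices. This never increases the cost.

A *trip* is a walk $(a,v_1,\dots,v_q,b)$ with $a,b\in D$, $v_i\in U$ and $0\le q\le Q$. A *route* is a concatenation of trips that starts and ends at the same depot of $S$.

**Problem 1 (Asymmetric MDCVRRP)**
INPUT: *A graph $G=(D,U,E)$, a set $S\subseteq D$, an asymmetric metric $c$ and a capacity $Q$.*
OUTPUT: *A minimum cost family of routes that visits every customer.*

Routes from the same depot can be concatenated, so one vehicle at each depot of $S$ suffices.

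**Problem 2 (Asymmetric $(Q,L)$-MDCVRP)**
INPUT: *A graph $G=(D,U,E)$ and an asymmetric metric $c$. Here $S=D$, and $Q,L$ are fixed.*
OUTPUT: *A minimum cost family of routes, each with at most $L$ trips, that visits every customer.*

We write OPT for the optimal cost. By shortcutting, we may assume an optimal solution visits each customer exactly once.

**Tours** The *asymmetric multi-depot TSP* asks for a minimum cost family of closed walks, one through each $s\in S$, that visits all of $U$. A walk may consist of $s$ alone.

**Theorem 2.1 (Christalla & Traub [5, Theorem 1.6])** *For every $\varepsilon>0$, the asymmetric multi-depot TSP has a polynomial time $(12+2\sqrt2+\varepsilon)$-approximation algorithm.*

**Label cover** An instance consists of a simple bipartite graph with sides $V_1,V_2$, alphabets $\Sigma_1,\Sigma_2$, and a surjection $\psi_{vw}:\Sigma_1\to\Sigma_2$ for each edge $vw$. A labeling *satisfies* $vw$ if $\psi_{vw}$ maps the label of $v\in V_1$ to the label of $w\in V_2$. The *value* is the largest fraction of edges that a labeling satisfies. The next theorem combines the PCP theorem with parallel repetition.

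**Theorem 2.2 (Raz [14]; see Feige [8, Section 2])** *There is $\gamma>0$ such that for every integer $\ell\ge1$, it is NP-hard to distinguish value $1$ from value at most $2^{-\gamma\ell}$. This holds with $|\Sigma_1|=7^\ell$, $|\Sigma_2|=2^\ell$, all degrees in $V_1$ equal to $3^\ell$, and all degrees in $V_2$ equal to $5^\ell$.*

**Random subsets** We need one probabilistic fact.

**Lemma 2.3** *Let $I_1,\dots,I_m$ be independent uniformly random subsets of $[N]$ of prescribed sizes, and let $q=\prod_j(1-|I_j|/N)$. Their union is $[N]$ with probability at most $(1-q)^N$.*

**Proof:** The indicators of $i\in I_j$ are negatively associated, since they form independent permutation distributions [11]. The events $i\in\bigcup_jI_j$ are increasing and depend on disjoint sets of indicators. Hence the probability that all of them hold is at most the product of their probabilities [11]. □

## 3 Joining groups through depots

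With one depot, tour partitioning charges a restocking detour at a customer $v$ to the optimal trip through $v$. With many depots, that trip runs from a depot $a$ to a depot $b$, and returning from $b$ to $a$ can cost arbitrarily more than the trip. We therefore let a vehicle continue elsewhere after it restocks, and choose all continuations at once.

Let $H$ be a solution of the multi-depot TSP on $S\cup U$. Shortcut it so that each customer appears once and each cycle contains one depot. Follow each cycle from its depot and cut its customers into *groups* of exactly $Q$ consecutive customers, followed by a *remainder* of fewer than $Q$ customers. We view a group $P$ as a path from $\mathrm{first}(P)$ to $\mathrm{last}(P)$. Let $\mathcal P$ be the set of all groups of all cycles.

For $P,P'\in\mathcal P$, possibly equal, define
$$w(P,P')=\min_{d\in D}\big(c(\mathrm{last}(P),d)+c(d,\mathrm{first}(P'))\big).$$

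Given a permutation $\pi$ of $\mathcal P$, join each $P$ to $\pi(P)$ through a depot attaining this minimum. Each cycle of $\pi$ becomes a closed walk that alternates between groups and depots. We call these walks the *rounds* of $\pi$. A round need not contain a depot of $S$.

### 3.1 Auxiliary graph

The *auxiliary graph* has vertex set $D\cup\{P^+,P^-:P\in\mathcal P\}$. For all $a,b\in D$ and $P\in\mathcal P$, it has the following arcs:

1. $(P^+,b)$, of cost $c(\mathrm{last}(P),b)$;
2. $(a,P^-)$, of cost $c(a,\mathrm{first}(P))$;
3. $(a,b)$, of cost $c(a,b)$.

A *unit flow* sends one unit out of each $P^+$, sends one unit into each $P^-$, and is conserved at every depot.

**Lemma 3.1** *For every unit flow, there is a permutation $\pi$ such that $\sum_Pw(P,\pi(P))$ is at most the cost of the flow.*

**Proof:** Decompose the flow into paths and cycles, and discard the cycles. A path from $P^+$ to $P'^-$ passes through a depot, so it costs at least $w(P,P')$ by the triangle inequality. The amounts sent between pairs of groups form a doubly stochastic matrix. This matrix is a convex combination of permutation matrices, and we take the cheapest of them. □

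**Lemma 3.2** *If $\pi$ minimizes $\sum_Pw(P,\pi(P))$, then its rounds cost at most $2c(H)+\mathrm{OPT}$ in total.*

**Proof:** Fix an optimal solution. For a customer $v$, let $a(v)$ and $b(v)$ be the first and last depots of its trip. Put $\mu_v=1/Q$ if $v$ is in a group, and $\mu_v=0$ otherwise. Then
$$\sum_{v\in P}\mu_v=1\ \text{ for each group }P,\qquad \sum_{v\in\tau}\mu_v\le1\ \text{ for each optimal trip }\tau. \tag{1}$$

Consider a cycle $C$ of $H$ with groups $P_1,\dots,P_h$, where $h\ge1$ and indices are taken modulo $h$. For each $v\in P_j$, put $\mu_v$ units of flow on each of the arcs
$$(P_{j-1}^+,\,b(v))\qquad\text{and}\qquad(a(v),\,P_{j+1}^-).$$
Thus $v$ pays for leaving the preceding group and for entering the following one. Do this for all cycles. Then, for each optimal trip $\tau$ from $a$ to $b$, put $1-\sum_{v\in\tau}\mu_v$ units on $(a,b)$.

By (1), each $P^+$ sends one unit and each $P^-$ receives one unit. Each optimal trip contributes exactly one unit leaving its first depot and one unit entering its last depot. Routes are closed, so equally many trips start and end at each depot. Hence we have a unit flow.

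Let $g_j$ be the cost of the part of $C$ from $\mathrm{last}(P_j)$ to $\mathrm{first}(P_{j+1})$. For $j=h$, this part passes through the remainder and the depot. Thus $c(C)=\sum_j(c(P_j)+g_j)$. If $v\in P_j$ lies on the optimal trip $\tau$, its two arcs together cost at most
$$c(\mathrm{last}(P_{j-1}),v)+c(v,b(v))+c(a(v),v)+c(v,\mathrm{first}(P_{j+1}))\le g_{j-1}+c(P_j)+g_j+c(\tau).$$

The arc $(a,b)$ used for a trip $\tau$ costs at most $c(\tau)$. Each $c(\tau)$ is therefore charged with total coefficient one. So the flow costs at most OPT plus the sum, over all cycles, of $\sum_j(c(P_j)+2g_j)$. Apply Lemma 3.1 and add the cost $\sum_Pc(P)$ of the groups themselves. □

## 4 Algorithm for asymmetric MDCVRRP

It remains to bring a vehicle to every round. One more traversal of $H$ does this. Choose one group in each round as its *leader*. To *open* a round, start it at the first customer of its leader and stop at the depot just before that leader.

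```
RESTOCK(G = (D,U,E), S, c, Q)
  H ← α-approximate multi-depot tour on S ∪ U
  cut each cycle of H into groups and a remainder
  π ← minimum cost permutation of the groups under w
  choose a leader in each round of π
  for each cycle C of H, with depot s:
      W_1, ..., W_j ← the opened rounds whose leaders lie on C,
                      in the order of their leaders
      output the route (s, W_1, ..., W_j, remainder of C, s)
```

Figure 4.1. The algorithm

**Lemma 4.1** *The algorithm outputs a feasible solution of cost at most $3c(H)+\mathrm{OPT}$.*

**Proof:** Every round is used once, and so is every remainder. Hence all customers are visited. An opened round ends at a depot, so each maximal run of customers in a route is one group or one remainder. It has at most $Q$ customers.

Consider the closed walk that follows $C$ and, on reaching the first customer of a leader, goes once around that leader's round before continuing along $C$. The route output for $C$ is a shortcut of this walk. The total cost is therefore at most $c(H)$ plus the cost of the rounds. Lemma 3.2 completes the proof. □

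**Theorem 4.2 (Main Theorem, upper bound)** *An $\alpha$-approximation algorithm for the asymmetric multi-depot TSP gives a $(3\alpha+1)$-approximation algorithm for asymmetric MDCVRRP. In particular, the ratio $37+6\sqrt2+\varepsilon$ is achievable in polynomial time for every $\varepsilon>0$.*

**Proof:** Shortcutting an optimal solution gives a multi-depot tour on $S\cup U$, so $c(H)\le\alpha\,\mathrm{OPT}$. Finding $\pi$ is an assignment problem. Now apply Lemma 4.1 and Theorem 2.1. □

The same method handles *unsplittable demands*. Here a customer $v$ has demand $\mathrm{dem}(v)\in(0,Q]$, and the demands on each trip must sum to at most $Q$.

**Theorem 4.3** *With unsplittable demands, the ratio $5\alpha+2$ is achievable. In particular, so is $62+10\sqrt2+\varepsilon$.*

**Proof:** Close a group as soon as its total demand $\mathrm{dem}(P)$ is at least $Q$. Each remainder then has demand below $Q$. The values $\mu_v=\mathrm{dem}(v)/\mathrm{dem}(P)$ for $v\in P$ satisfy (1), so Lemma 3.2 still holds.

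In the construction of Lemma 4.1, traverse each round twice. The first traversal serves all but the last customer of each group, and the second serves only the last. Customers not being served are shortcut. Every trip is feasible, and the cost is at most $c(H)+2(2c(H)+\mathrm{OPT})$. □

## 5 Hardness with limited restocking

We reduce from set cover, turning each set into a directed cycle through its elements. The difficulty is that a vehicle can switch cycles at a shared element. If the incidence graph of the set system has large girth, however, every short closed walk consists of whole cycles. So we first show that set cover keeps its full hardness at large girth.

### 5.1 Set cover in blocks

The next lemma is Feige's reduction [8] with constant parameters, as used by Trevisan [17]. We include a proof because we need the block structure.

An *$(M,\Delta)$-system* is a set system, in which every element lies in some set, together with an integer $\kappa$, such that:

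1. the elements are partitioned into *blocks* of size $M$;
2. each block meets at most $\Delta$ sets, and each set meets at most $\Delta$ blocks;
3. there are at most $\Delta\kappa$ blocks and at most $\Delta\kappa$ sets.

**Lemma 5.1** *Fix $0<\eta<1/4$. For every sufficiently large $M$, there is an integer $\Delta\le(\ln M)^{O_\eta(1)}$ for which it is NP-hard to distinguish $(M,\Delta)$-systems that have a cover of size $\kappa$ from those in which every cover has size at least $(1-4\eta)\kappa\ln M$.*

**Proof:** Put $t=\lceil1/\eta\rceil$ and $h=\lfloor(1-\eta)(t-1)\ln M\rfloor$. Let $\ell$ be the least integer with
$$2^{-\gamma\ell}<\frac{\eta}{2h^2t^2}\qquad\text{and}\qquad\frac{t^2}{5^\ell}\le\frac\eta2.$$
Then $\ell=O_\eta(\ln\ln M)$. Take a label cover instance from Theorem 2.2.

We need a map $f_\rho:[M]\to[t]$ for each $\rho\in\Sigma_2$, such that no family of at most $h$ parts $f_\rho^{-1}(i)$ with distinct labels $\rho$ covers $[M]$. Choose the maps uniformly at random. A fixed such family misses each point independently, with probability at least
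$$(1-1/t)^h\ge e^{-h/(t-1)}\ge M^{\eta-1}.$$
So it covers $[M]$ with probability at most $\exp(-M^\eta)$. There are at most $(t2^\ell+1)^h=\exp(O_\eta(\ln M\ln\ln M))$ families. Hence suitable maps exist for large $M$. They have constant size, so exhaustive search finds them.

Create a block, a copy of $[M]$, for each tuple $(w,v_1,\dots,v_t)$, where $w\in V_2$ and the $v_i$ are neighbors of $w$, with repetitions allowed. Create a set for each $(v,\sigma)\in V_1\times\Sigma_1$. For every block and every position $i$ with $v_i=v$, this set contains the part $f_\rho^{-1}(i)$ of the block, where $\rho=\psi_{vw}(\sigma)$. Since the maps $\psi_{vw}$ are surjective, every element lies in some set. We obtain an $(M,\Delta)$-system with $\kappa=|V_1|$ and $\Delta=t\,7^{\ell t}$.

If a labeling satisfies all edges, its $\kappa$ sets contain all $t$ parts of one map in each block. So they form a cover.

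Conversely, suppose some cover has at most $(1-\eta)h\kappa/t$ sets. Let $Y_v$ be the set of labels it uses at $v$. In a uniformly random block, each $v_i$ is uniform in $V_1$. By Markov's inequality, $\sum_i|Y_{v_i}|\le h$ with probability at least $\eta$. Two of the $v_i$ coincide with probability at most $t^2/5^\ell\le\eta/2$. So in at least an $\eta/2$ fraction of the blocks, the $v_i$ are distinct and at most $h$ parts cover the block. In such a block, two different parts must belong to the same map. That is, for some $i\ne j$, a label in $Y_{v_i}$ and a label in $Y_{v_j}$ have the same projection to $w$.

Give each $v$ an independent uniform label from $Y_v$, or any label if $Y_v$ is empty. In each block just described, two positions get equal projections with probability at least $1/h^2$. Fix a labeling for which this happens in at least an $\eta/(2h^2)$ fraction of all blocks. By the union bound over pairs of positions, two independent random neighbors of a random $w$ have equal projections with probability at least $\eta/(2h^2t^2)$.

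Label each $w$ by its most frequent projection. The frequency of that projection is at least the probability that two random projections to $w$ are equal. So the value exceeds $2^{-\gamma\ell}$. Finally, $(1-\eta)h/t\ge(1-4\eta)\ln M$ for large $M$. □

### 5.2 Removing short cycles

The *incidence graph* of a set system joins each set to its elements. Kumar, Arya and Ramesh [12] proved hardness of set cover when this graph has no 4-cycle. We need to exclude all short cycles while keeping the sets small. We use a random lift, followed by the classical deletion argument of Erdős for large girth.

**Lemma 5.2** *Fix $M,\Delta,g$, and put $\Lambda=2\Delta^3M$ and $N=2g\Lambda(4\Lambda)^g$. Given an $(M,\Delta)$-system with minimum cover size $z$, we can construct in deterministic polynomial time a set system such that:*

1. *every set has at most $\Lambda$ elements;*
2. *the incidence graph has no cycle of length at most $g$;*
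3. *the minimum cover size lies between $N(z-2\kappa)$ and $Nz$.*

**Proof:** Replace each element by $r=2\Delta^2$ identical copies. The resulting incidence graph $\Gamma$ has maximum degree at most $\Lambda$ and at most $2\Lambda\kappa$ vertices.

A *lift* is specified by a permutation $\phi_{u,A}$ of $[N]$ for each copy $u$ and each set $A\ni u$. It has elements $(u,i)$ and sets $(A,i)$ for $i\in[N]$. For every $A\ni u$, the element $(u,i)$ belongs to $(A,\phi_{u,A}(i))$. Every lift satisfies condition 1 and has a cover of size $Nz$.

*Good blocks.* Consider an original block $B$. A *selection* specifies a subset $I_A\subseteq[N]$ for each set $A$ meeting $B$. For an original element $u\in B$, put
$$q_u=\prod_{A\ni u}\big(1-|I_A|/N\big).$$
Call the permutations belonging to $B$ *good* if the following holds for every selection: whenever the sets $(A,i)$ with $i\in I_A$ cover all lifted elements of $B$, we have $\sum_{u\in B}q_u\le1/\Delta$.

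Choose the permutations independently and uniformly. By Lemma 2.3, a fixed selection with $\sum_{u\in B}q_u>1/\Delta$ covers these elements with probability at most
$$\prod_{u\in B}(1-q_u)^{rN}\le e^{-2\Delta N}.$$
There are at most $2^{\Delta N}$ selections. So the permutations of $B$ are good with probability at least $1/2$.

Suppose all blocks are good, and take a cover of the lift of size $Nx$. Let $I_A$ be the indices it uses for $A$. Pick each original set $A$ independently with probability $|I_A|/N$. In expectation, we pick $x$ sets and miss $\sum_uq_u\le\kappa$ original elements. Adding one set for each missed element shows $z\le x+\kappa$. Hence every cover of the lift has size at least $N(z-\kappa)$.

*Short cycles.* Now choose the permutations of each block uniformly among its good choices, independently between blocks. A potential cycle of length $j\le g$ is specified by a closed walk in $\Gamma$ and $j$ indices. There are at most $2\Lambda\kappa\cdot\Lambda^jN^j$ potential cycles.

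Such a cycle has $j$ distinct edges. Since $N\ge2g$, uniform permutations produce all of them with probability at most $(2/N)^j$. The cycle involves at most $j$ blocks, so conditioning on goodness multiplies this bound by at most $2^j$. The expected number of cycles of length at most $g$ is therefore at most
$$\sum_{j=1}^g2\Lambda\kappa(4\Lambda)^j\le N\kappa.$$

The good choices of a block form a list of constant size, which we can enumerate. Each potential cycle depends on at most $g$ blocks. So the method of conditional expectations finds, in polynomial time, a lift with all blocks good and at most $N\kappa$ short cycles.

Delete one element from each short cycle. This gives condition 2, and lowers the minimum cover size by at most $N\kappa$. □

### 5.3 From covers to routes

**Lemma 5.3** *Let $K=LQ(Q+1)$. Suppose a set system has sets of size at most $Q$, minimum cover size $z$, and no cycle of length at most $2K$ in its incidence graph. Then we can construct in polynomial time an instance of asymmetric $(Q,L)$-MDCVRP with $\mathrm{OPT}=(Q+1)z$.*

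**Proof:** The customers are the elements. For each set $A$, add $Q+1-|A|\ge1$ new depots and a directed cycle $Z_A$ through these depots and the elements of $A$. It has $Q+1$ arcs. Let $Z$ be the union of these cycles, with unit arc lengths. Then $c(u,v)=\min\{\mathrm{dist}_Z(u,v),K\}$ is an asymmetric metric.

A route with one trip serves $A$ at cost at most $Q+1$. Hence $\mathrm{OPT}\le(Q+1)z$.

We claim that every simple directed cycle of $Z$ with fewer than $K$ arcs is some $Z_A$. Otherwise, split it into $j\ge2$ maximal segments, lying in $Z_{A_1},\dots,Z_{A_j}$. The segments start at distinct customers $u_1,\dots,u_j$, and cyclically consecutive sets differ. So $u_1,A_1,u_2,\dots,A_j,u_1$ is a closed walk without backtracking in the incidence graph. It contains a cycle of length at most $2j<2K$, a contradiction.

Now consider a route $R$. If $c(R)<K$, it expands into a closed walk in $Z$ of length $c(R)$. By the claim, this walk decomposes into $c(R)/(Q+1)$ cycles $Z_A$, whose sets cover the customers of $R$. If $c(R)\ge K$, cover each customer of $R$ by its own set. This uses at most $LQ\le c(R)/(Q+1)$ sets. Summing over the routes of an optimal solution gives $z\le\mathrm{OPT}/(Q+1)$. □

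**Theorem 5.4 (Main Theorem, lower bound)** *For every $\varepsilon>0$ there is $Q_0$ such that, for all fixed $Q\ge Q_0$ and $L\ge1$, asymmetric $(Q,L)$-MDCVRP is NP-hard to approximate within $(1-\varepsilon)\ln Q$. For all fixed $Q$ and $L$, it has a polynomial time $(1+\ln(LQ))$-approximation algorithm.*

**Proof:** Assume $\varepsilon<1$. Put $\eta=\varepsilon/6$ and $M=\lfloor Q^{1-\eta}\rfloor$, and take $\Delta$ from Lemma 5.1. For large $Q$, we have $2\Delta^3M\le Q$. Apply Lemma 5.2 with $g=2LQ(Q+1)$, and then Lemma 5.3.

In one case, $\mathrm{OPT}\le(Q+1)N\kappa$. In the other,
$$\mathrm{OPT}\ge(Q+1)N\kappa\big((1-4\eta)\ln M-2\big).$$
The last factor exceeds $(1-\varepsilon)\ln Q$ for large $Q$. None of these requirements on $Q$ involves $L$.

For the algorithm, enumerate the polynomially many routes. Each visits at most $LQ$ customers, so the greedy algorithm for weighted set cover has ratio at most $1+\ln(LQ)$ [6]. □

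## 6 Symmetric costs and capacity two

In this section, $c$ is symmetric, $Q=2$, $S=\{s\}$, and restocking is unlimited. We follow Wolsey's analysis of the Christofides–Serdyukov algorithm [19]. Paying separately for the vertices that a random tree misses also gives the ratio $3/2+1/e$ for ordered TSP [1].

**Lemma 6.1** *Suppose a connected Eulerian multigraph contains $s$ and all customers, and every customer has an edge to a depot. Then it can be shortcut into a route that visits every customer.*

**Proof:** Take an Euler tour from $s$. For each customer, keep one occurrence next to a depot and shortcut the others. At most two customers remain between consecutive depots. □

**Theorem 6.2** *For symmetric costs, $Q=2$ and $|S|=1$, a randomized polynomial time algorithm finds a solution of MDCVRRP with expected cost at most $(3/2+1/e)\,\mathrm{OPT}$.*

**Proof:** Assume $U\neq\emptyset$. Let $r_v$ be the distance from $v$ to its nearest depot. In an optimal solution every customer has its own edge to a depot, so $\sum_vr_v\le\mathrm{OPT}$.

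Give each customer $v$ a second vertex $\hat v$, its *port*. On the complete graph consisting of $s$, the customers and the ports, define costs $c^*$ as follows.

- An edge without a port keeps its cost.
- The edge $v\hat v$ costs zero.
- Every other edge is *long*. If its ends represent $u$ and $v$, it costs $\min_{d\in D}(c(u,d)+c(d,v))$.

List the nonempty optimal trips in order. Write a trip serving $u,v$ as $\hat u,u,v,\hat v$, and a trip serving only $v$ as $\hat v,v$. Together with $s$, this gives a Hamiltonian cycle of cost at most OPT that contains every edge $v\hat v$.

Solve the Held–Karp relaxation, in which all degrees equal two and all cuts have value at least two, with the extra constraints $x_{v\hat v}=1$. Its optimum $x$ has $c^*(x)\le\mathrm{OPT}$. The long edges at each port have total value one.

A *1-tree* consists of two edges at $s$ and a spanning tree on the other vertices. The 1-trees are the bases of a matroid, and $x$ lies in its base polytope [2]. Swap rounding [4] samples a 1-tree $F$ with marginals $x$ that avoids any given edge set $E'$ with probability at most $\prod_{f\in E'}(1-x_f)$. Thus $F$ contains all edges $v\hat v$, and each port is a leaf with probability at most $1/e$.

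Let $T$ be the set of odd degree vertices of $F$. Find a minimum cost $T$-join $J$, after raising the cost of $v\hat v$ to $2r_v$ for each leaf port $\hat v$. The vector $x/2$ has value at least one on every cut. By Edmonds and Johnson [7], $J$ therefore costs at most
$$\tfrac12c^*(x)+\sum_{\hat v\text{ a leaf of }F}r_v.$$

In the multigraph $F+J$, identify each port with its customer, and expand each long edge through its depot. For a leaf port, replace the copy of $v\hat v$ in $J$, if there is one, by a round trip to the nearest depot. Drop all other copies of $v\hat v$.

The result is connected and Eulerian. A port that is not a leaf has a long edge in $F$. A leaf port lies in $T$, so it has an edge in $J$. In both cases its customer receives an edge to a depot, and Lemma 6.1 applies. The expected cost is at most $\frac32c^*(x)+\frac1e\sum_vr_v\le(\frac32+\frac1e)\mathrm{OPT}$. □
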